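# Exact Tail Asymptotics for a Redundant Unit in High Dimensions

Claude

*Autonomous unpublished manuscript*

Owen (1993) argued heuristically that a hidden unit with $d$ inputs is about $\delta^{(d-1)/2}$ times as likely as a linear unit to remove a large amount $y$ of squared error from pure noise. This paper finds that probability, with relative error tending to zero, as $d$, $y$ and the sample size $n$ grow together. We treat one fixed, smooth, nonlinear projection unit added to an intercept. Inputs and errors are Gaussian, probabilities are conditional on the inputs, and $d^2/n$ tends to a finite limit.

The answer is the heuristic formula multiplied by explicit factors for symmetry, level and sample size. It holds uniformly over all $y$ for which $y/d$ exceeds an explicit threshold by a fixed margin. The threshold cannot be lowered. Either it is the typical value of the statistic, or the formula is exponentially too large below it.

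In particular the heuristic is correct, up to a factor of 2 for symmetric units, when both $y$ and $n$ are of larger order than $d^2$. In general neither requirement can be dropped.

## 1 Introduction.

This paper studies the reduction in squared error obtained by fitting an unnecessary hidden unit with many inputs.

Section 2 sets out the model and assumptions. Section 3 reviews the heuristic formula and the rigorous work nearest to it. Section 4 states the two theorems. Section 5 evaluates their constants for a sigmoidal unit, and Section 6 sums up. The proofs are in Section 7.

The heuristic takes $n$ to infinity first, then takes $y$ to infinity, and only then examines the dependence on $d$. There are two reasons to take the limits together. A unit with $d$ inputs typically removes squared error of order $d$, so the relevant levels move with the dimension. The tail probability also involves a determinant of order $d-1$, in which small sampling errors can accumulate. Both effects turn out to change the answer.

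## 2 Redundant Units.

Let $X_1,\dots,X_n$ be independent $N(0,I_d)$ vectors, collectively called the design $X$. Let $Y_i=\beta+\epsilon_i$, where the $\epsilon_i$ are independent $N(0,\sigma^2)$ and independent of $X$. We fit by least squares the two models

$$\mu(x)=\beta,\qquad \mu(x)=\beta+\omega\,\xi(x^\top\theta-\rho). \tag{2.1}$$

The function $\xi$ and the offset $\rho$ are fixed, and $\theta$ ranges over the unit sphere $\Theta\subset\mathbb R^d$. Let $S$ be the difference between the two residual sums of squares. Throughout,

$$m=d-1\to\infty,\qquad d^2/n\to\nu\in[0,\infty). \tag{2.2}$$

Let $z$ be standard normal, and let $f(z)$ be $\xi(z-\rho)$ standardized to have mean 0 and variance 1.

**Assumption A.** The function $f$ is three times continuously differentiable and not affine. The functions $f'$, $(1+|z|)f''$ and $f'''$ are bounded.

Two units whose directions have inner product $q$ have correlation $\kappa(q)=\sum_{j\ge1}\pi_jq^j$. The $\pi_j$ are the squared coefficients of $f$ in the orthonormal Hermite basis, and they sum to 1. Put

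$$\delta=\kappa'(1)=Ef'(z)^2,\qquad \lambda=\kappa''(1)=Ef''(z)^2,\qquad v=\lambda-\delta(\delta-1).$$

This $\delta$ is Owen's $\delta_C$. Because $f$ is not a polynomial, $\delta>1$ and $v=\sum_j\pi_j(j-\delta)^2>0$. Finally, let $\iota=1$ if $f$ is odd or even, and $\iota=2$ otherwise.

## 3 Poisson Clumping.

Applying the heuristic of Aldous (1989), Owen (1993, equations (4.9) and (4.10)) approximates $P(S>\sigma^2y)$ by

$$P_O(y)=2\delta^{m/2}\{P(\chi^2_{d}>y)-P(\chi^2_{d-2}>y)\}=2|\Theta|\Big(\frac{\delta}{2\pi}\Big)^{m/2}y^{(m-1)/2}\varphi(\sqrt y). \tag{3.1}$$

Here $\varphi$ is the standard normal density and $|\Theta|$ is the area of the sphere. For a fixed smooth process and $y\to\infty$, approximations of this kind are justified and refined by the tube method of Hotelling (1939) and Weyl (1939). See Sun (1993) and Taylor, Takemura and Adler (2005). Those results keep the dimension fixed.

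Growing dimension has been studied for the Gaussian process with covariance exactly $\kappa$. This process corresponds to $n=\infty$, and it is a mixed spherical spin glass. Montanari and Zhou (2026) connect it with single index models as $n/d$ becomes large. Auffinger and Ben Arous (2013) count its critical points on the exponential scale. Chen and Sen (2017) and Jagannath and Tobasco (2017) find the limit of its normalized maximum. Finer results are known for $\kappa(q)=q^k$ (Subag and Zeitouni, 2017), and when a strong linear term leaves only two critical points (Belius et al., 2022).

For the upper tail, Lacroix-A-Chez-Toine, Fyodorov and Le Doussal (2023) use the replica method to predict a transition between replica symmetric and symmetry broken behavior. Huang and Sellke (2023) prove the exponential rate for models with one step of symmetry breaking and no linear term. Monotone units always have a linear term. Azaïs, Dalmao and De Castro (2026) give nonasymptotic tail bounds for $\kappa(q)=q^k$.

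The results below give the probability itself to within a factor $1+o(1)$. They apply to the statistic at finite $n$, whose process is not isotropic, and they assume nothing about the type of symmetry breaking.

## 4 Dimension Effect.

**4.1 The Level.** We index levels by $s\in(0,\bar s)$, where $\bar s=\min\{1,1/(\delta-1)\}$. Set

$$t=(\delta-1)s,\qquad y(s)=m\,\frac{(1+t)^2}{\delta s}. \tag{4.1}$$

The level $y(s)$ decreases in $s$ and tends to infinity as $s\to0$. The threshold is defined by

$$F_s(p)=\int_p^1\Big(\kappa'(q)-\frac{\delta sq}{1-q+sq}\Big)dq,\qquad s_*=\sup\{s\in(0,1]:F_s\ge0\text{ on }[0,1]\}. \tag{4.2}$$

For $p<1$, $F_s(p)$ is strictly decreasing in $s$, and it tends to $1-\kappa(p)>0$ as $s\to0$. Also $F_s(1)=F_s'(1)=0$ and $F_s''(1)=\delta/s-\lambda$. It follows that

$$0<s_*\le\delta/\lambda<1/(\delta-1),$$

and that $F_s>0$ on $[0,1)$ when $s<s_*$. Since $\kappa'(q)\ge\delta-\lambda(1-q)$ on $[0,1]$, we have $s_*=1$ exactly when $\lambda\le\delta$.

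**4.2 The Sample Size.** Define three functions of $z$ by $\psi=f''-zf'+\delta f$,

$$a_s=\frac{(1+t)f'^2+sf''(\psi-f'')}{\delta},\qquad b_s=\frac{(1+2t)f'^2-\delta(1+t)f^2+s(\psi^2-f''^2)}{2\delta}.$$

The effect of finite $n$ is governed by

$$\gamma(s)=\tfrac12\operatorname{Var}b_s-\tfrac12Ea_s^2+\frac{Ef'^4-2sE[f'^2(\psi^2-f''^2)]}{4\delta^2}. \tag{4.3}$$

This is a polynomial in $s$ of degree at most two, computed from one dimensional integrals.

**4.3 Results.** The corrected formula is

$$\hat P(s)=P_O(y(s))\cdot\frac\iota2\cdot\Big(\frac{e^{t/2}}{1+t}\Big)^{m}\frac{1+t}{(1-s)\sqrt{1-t}}\cdot e^{\nu\gamma(s)}. \tag{4.4}$$

**Theorem 1.** *In the model of Section 2, suppose that Assumption A and (2.2) hold. Then for every $s_0\in(0,s_*)$,*

$$\sup_{0<s\le s_0}\left|\frac{P(S>\sigma^2y(s)\mid X)}{\hat P(s)}-1\right|\to0\quad\text{in probability.}$$

**Theorem 2.** *Make the same assumptions.*

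*(i) If $s_*<1$, then for each $s\in(s_*,\bar s)$ there is $c>0$ such that, with probability tending to one,*

$$P(S>\sigma^2y(s)\mid X)\le e^{-cd}\hat P(s).$$

*(ii) If $s_*=1$, then $S/(\sigma^2d)\to\delta$ in probability, and Theorem 1 covers all $y\ge(\delta+\varepsilon)d$ for every $\varepsilon>0$.*

**4.4 Discussion.** If $y/d^2\to r\in(0,\infty]$, then $s\sim m/(\delta y)$, and Theorem 1 gives

$$\frac{P(S>\sigma^2y\mid X)}{P_O(y)}\to\frac\iota2\exp\Big\{-\frac{\delta-1}{2\delta r}+\nu\gamma(0)\Big\} \tag{4.5}$$

in probability. If instead $y(s_0)\le y=o(d^2)$, the ratio tends to zero, because $mt\to\infty$ and $\log(1+t)\ge t\log2$ on $[0,1]$. When such a $y$ is of order $d$, the ratio is exponentially small.

Lemma 2 below shows that $\hat P(s)$ is the asymptotic value of the tube approximation for the observed design, over the whole range $0<s<\bar s$. The two theorems therefore also locate the level at which the tube method breaks down.

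## 5 Examples.

Assumption A holds for logistic, Gaussian and Cauchy sigmoids, for the corresponding bump functions, and for the hyperbolic fold. Any fixed offset and positive scale are allowed.

Closed forms are available for $\xi(\alpha)=\Phi(\alpha/\tau)$ with $\rho=0$, where $\Phi$ is the normal distribution function. Here $\iota=1$. With $a=1/(1+\tau^2)$,

$$\kappa(q)=\frac{\arcsin aq}{\arcsin a},\qquad \delta=\frac{a}{\sqrt{1-a^2}\,\arcsin a},\qquad s_*=\min(1,a^{-2}-1).$$

To verify the last formula, put $s=a^{-2}-1=\delta/\lambda$. For $0<q\le1$,

$$\delta/\kappa'(q)=\{1+(1-q^2)/s\}^{1/2}\le1+(1-q)/(sq),$$

so the integrand in (4.2) is nonnegative.

**5.1 Illustration.** For $\tau=1/2$ we get $\delta\approx1.438$ and $s_*=9/16$, so the threshold level is about $1.92d$. Just above it, the exponential factor in (4.4) is about $0.908^{d-1}$.

For $\tau=1$ we get $\delta\approx1.103$, $s_*=1$ and

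$$\gamma(0)=\frac18\Big(Ef^4-\frac{2E[f^2f'^2]}{\delta}-\frac{Ef'^4}{\delta^2}\Big)=\frac18\Big(\frac95-\frac{12}\pi\arcsin\frac14-\frac3{\sqrt5}\Big)\approx-0.063.$$

So the sample size factor in (4.5) is really present when $n$ is of order $d^2$.

As a check, one may formally put $f(z)=z$ in (4.4). Then $t=0$ and $\gamma\equiv0$, and the formula reduces to the usual tail approximation for $\chi^2_d$.

## 6 Conclusions.

For a smooth projection unit with Gaussian data and $n\gg d^2$, the number $\delta$ and the symmetry index $\iota$ determine the tail of $S$ above the threshold. This supports Owen's use of $\delta$ to compare units. At levels of order $d$, however, the dependence on $\delta$ is that of (4.4) and not the simple power in (3.1). The rest of the correlation function determines where the formula begins to hold. When $n$ is of order $d^2$, fourth order moments of the unit enter as well.

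We have not treated the level $s=s_*$ itself, or samples with $n\ll d^2$. Creases, radial basis units, offsets growing with $d$, and null models containing linear terms are also outside the theorems.

## 7 Technical Details.

We write the density of $S^{1/2}$ as an expected determinant, restricted to the event that a critical point is the global maximum. Section 7.4 evaluates the unrestricted expectation. Sections 7.5 and 7.6 decide when the restriction matters.

Take $\sigma=1$ and $d$ large. The constants $C,c>0$ do not depend on $d$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator and Frobenius norms.

**7.1 Tools.** We use Gaussian concentration and the inequalities of Bernstein, Hoeffding, Slepian and Dudley. By Dudley's bound, a centered Gaussian process on $\Theta$ or $\Theta^2$ that is $C$-Lipschitz in $L^2$ has expected maximal oscillation at most $C\sqrt{rd}$ over distances up to $r$.

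We also use the quantitative Sudakov–Fernique inequality (Adler and Taylor, 2007, Section 2.2). If the increment variances of two centered Gaussian $k$-vectors differ by at most $\varepsilon$, their expected maxima differ by at most $\sqrt{\varepsilon\log k}$. Three further results are needed.

**(T1)** (Adamczak et al., 2011, Theorem 1.) Consider $n\ge k$ independent vectors in $\mathbb R^k$ whose one dimensional marginals have subexponential norm at most $C$. Suppose that all their lengths are at most $C(nk)^{1/4}$, with probability at least $1-e^{-\sqrt k}$. Then their empirical second moment matrix has norm at most $C'$, with probability at least $1-2e^{-c\sqrt k}$.

**(T2)** (Bandeira, Boedihardjo and van Handel, 2023, Theorem 2.10.) Let $M$ be a centered symmetric $m\times m$ Gaussian matrix with $\|EM^2-I\|\to0$. Suppose that the covariance matrix of its entries has norm $o((\log m)^{-3})$. Then the expected spectral moments of $M$ converge to those of the semicircle law on $[-2,2]$, and $E\|M\|\to2$.

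**(T3)** (Chen and Sen, 2017, Theorem 1; see Huang and Sellke, 2023, Theorem 2.1, for this form.) Let $\tilde\kappa$ be a polynomial with nonnegative coefficients and $\tilde\kappa(0)=0$. The centered Gaussian process on the unit sphere of $\mathbb R^m$ with covariance $\tilde\kappa(e_1^\top e_2)$ has expected maximum $(Q(\tilde\kappa)+o(1))\sqrt m$, where

$$Q(\tilde\kappa)=\inf_\alpha\frac12\Big\{\tilde\kappa'(0)\alpha(0)+\int_0^1\Big(\tilde\kappa''\alpha+\frac1\alpha\Big)\Big\}. \tag{7.1}$$

The infimum is over continuous, positive, concave, nonincreasing functions on $[0,1]$.

Result (T3) extends by truncation to power series with $\tilde\kappa'(1)<\infty$. Removing a remainder whose derivative at 1 is $\varepsilon$ changes the expected maximum by at most $\sqrt{m\varepsilon}$, by comparison with a linear process. It changes the functional by at most $\varepsilon\alpha(0)/2$. Near minimizers have bounded $\alpha(0)$, since concavity makes the functional at least $\tilde\kappa(1)\alpha(0)/2$.

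**7.2 Regular Designs.** Let $V(\theta)\in\mathbb R^n$ be obtained by centering the vector with entries $n^{-1/2}f(X_i^\top\theta)$. Put $N=|V|$, $\Psi=V/N$ and $K(\theta,\vartheta)=\langle\Psi(\theta),\Psi(\vartheta)\rangle$. Then

$$S^{1/2}=\max_\theta|\langle\epsilon,\Psi(\theta)\rangle|.$$

Along a unit speed great circle, $\ddot V$ is the centered version of $U(\theta,\dot\theta)$, where

$$U(\theta,e)_i=n^{-1/2}\{f''(X_i^\top\theta)(X_i^\top e)^2-f'(X_i^\top\theta)X_i^\top\theta\}.$$

**Lemma 1.** *Fix finitely many functions $\phi$ on $\mathbb R^3$ with $|\phi(x)|\le C(1+|x|)^2$ and $|\nabla\phi(x)|\le C(1+|x|)^3$. There are rotation invariant sets $\mathcal R_d$ of designs, with probability tending to one, on which the following hold uniformly over unit vectors.*

*(a) For symmetric $M$, $n^{-1}\sum_i\langle M,X_iX_i^\top-I\rangle^2\le C\|M\|_F^2$. In particular $n^{-1}\sum_i(X_i^\top e)^4\le C$.*

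*(b) Each average $n^{-1}\sum_i\phi(X_i^\top e_1,X_i^\top e_2,X_i^\top e_3)$ is within $o(1)$ of its expectation.*

*(c) Given $X$, the expected maximal oscillation of $\langle\epsilon,U(\theta,e)\rangle$ over distances up to $r$ in $\Theta^2$ is at most $(C\sqrt r+o(1))\sqrt d$.*

*Proof.* For (a), apply (T1) to the matrices $X_iX_i^\top-I$, with $k=d(d+1)/2\le Cn$. If $n<k$, adjoin independent extra terms. The hypotheses hold because Gaussian quadratic forms are subexponential and $\max_i|X_i|^2\le C(d+\log n)$ with probability at least $1-e^{-d}$.

The average in (b) is $C$-Lipschitz in $(e_1,e_2,e_3)$, by Hölder's inequality and (a). Since $n/d\to\infty$, Bernstein's inequality controls it on any net of fixed mesh. Let the mesh decrease slowly.

For (c), put $R=\log n$ and $k=\lceil d/\log n\rceil$. By a union bound, with probability tending to one, every $k$ rows of $X$ form a matrix of squared norm at most $C(d+\log n)<kR^2$. For every $e$, therefore, fewer than $k$ indices have $|X_i^\top e|>R$, and their squares sum to at most $C(d+\log n)$. Replacing $(X_i^\top e)^2$ by $\min\{(X_i^\top e)^2,R^2\}$ in $U$ thus changes the process by at most $Cn^{-1/2}(d+\log n)\max_i|\epsilon_i|$. This has mean $o(\sqrt d)$.

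Hoeffding's inequality on a net of mesh $R^{-7}$ gives $\sup_e n^{-1}\sum_i\min(|X_i^\top e|,R)^8\le C$ with probability tending to one. With (a) and the Cauchy–Schwarz inequality, this shows that the truncated $U$ is $C$-Lipschitz in $(\theta,e)$. Dudley's bound gives (c). All three properties are rotation invariant. ∎

From now on $X\in\mathcal R_d$, and $o(1)$ terms are uniform over these designs and over unit vectors.

**7.3 An Exact Formula.** Fix $\theta$. Let $z_i=X_i^\top\theta$, and let $x_i\in\mathbb R^m$ be the component of $X_i$ orthogonal to $\theta$. Write $f_i'=f'(z_i)$, and so on. Let $D$ be the matrix with rows $n^{-1/2}f_i'x_i^\top$.

Let $\Pi_0$ be the projection orthogonal to $\mathbf 1$ and $\Psi(\theta)$. Let $\Pi_1$ be the projection onto the columns of $\Pi_0D$, which span the tangent space of $\Psi$. Put $\Pi=\Pi_0-\Pi_1$ and $G=D^\top\Pi_0D$. For $h\in\mathbb R^n$ define

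$$W_0(h)=n^{-1/2}\sum_ih_if_i''(x_ix_i^\top-I),\qquad W(h)=W_0(h)+\langle w,h\rangle I,$$

where $w_i=n^{-1/2}(f_i''-z_if_i')$. For $\vartheta\in\Theta$ and $q=\theta^\top\vartheta$, Lemma 1 and Gaussian integration by parts give

$$\begin{gathered}
N=1+o(1),\qquad K(\theta,\vartheta)=\kappa(q)+o(1),\qquad \|G-\delta I\|+\|D-\Pi_0D\|=o(1),\\
|D^\top\Psi(\vartheta)-\kappa'(q)(\vartheta-q\theta)|=o(1),\qquad \langle w,\Psi(\vartheta)\rangle=-q\kappa'(q)+o(1),\\
|\Pi_1w|+|\Pi w-w-\delta\Psi(\theta)|=o(1),\qquad |\Pi w|^2=v+o(1),\\
\|W_0(h)\|_F\le C|h|,\qquad \|W_0(\Pi w)\|=o(1).
\end{gathered} \tag{7.2}$$

The Frobenius bound follows from (a) by duality. The other statements follow from (b) and that bound. In particular $\Pi w$ is within $o(1)$ of the vector with entries $n^{-1/2}\psi(z_i)$.

By (a), $|U|\le C$, and $\Psi$ has bounded first and second derivatives along great circles. So if $\vartheta$ is at geodesic distance $r$ from $\theta$,

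$$1-K(\theta,\vartheta)=\tfrac12r^2\{\delta+o(1)+O(r)\},\qquad |\Pi\Psi(\vartheta)|\le Cr^2. \tag{7.3}$$

We have $|\kappa(q)|<1$ for $|q|<1$. Also $|\kappa(-1)|=1$ only when $\iota=1$, in which case $\Psi(-\theta)=\pm\Psi(\theta)$ identically. Hence the map $(\theta,\pm)\mapsto\pm\Psi(\theta)$ is exactly $(2/\iota)$-to-one. For $h$ in the range of $\Pi$, define

$$T(h)=\sup\frac{\pm\langle h,\Psi(\vartheta)\rangle}{1\mp K(\theta,\vartheta)},$$

where the supremum is over all $(\vartheta,\pm)$ with $\pm\Psi(\vartheta)\ne\Psi(\theta)$. By (7.2) and (7.3), $T$ is $C$-Lipschitz.

The point $\theta$ is critical for $\langle\epsilon,\Psi\rangle$, with value $u>0$, exactly when the centered error vector has the form $u\Psi(\theta)+h$ with $h=\Pi h$. It then maximizes $|\langle\epsilon,\Psi\rangle|$ exactly when $T(h)\le u$. The Hessian there is $-\{uG/N-W(h)\}/N$, and the metric induced by $\Psi$ is $G/N^2$.

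Almost every linear functional has a unique maximizer on a given compact set. The change of variables $(\theta,u,h)\mapsto u\Psi(\theta)+h$, as in Weyl (1939), therefore shows that $S^{1/2}$ has conditional density

$$p_X(u)=\frac{\iota|\Theta|\varphi(u)}{(2\pi)^{m/2}}\int_\Theta(\det G)^{-1/2}E_h\big[\det\{uG/N-W(h)\};\,T(h)\le u\big]\,d\theta. \tag{7.4}$$

Here and below $h\sim N(0,\Pi)$, and $d\theta$ is the uniform probability measure. We use the abbreviations

$$A=\frac{1-s}{\sqrt{\delta s}},\quad B=\sqrt{\frac s\delta},\quad \bar u=A+\delta B,\quad u=\bar u\sqrt m,\quad H=\Big(\frac{\sqrt m}B\Big)^m\frac{e^{mt/2}}{\sqrt{1-t}}.$$

Then $u^2=y(s)$, and

$$\delta B(A+B)=1,\qquad \delta B\bar u=1+t,\qquad \delta\bar u+Bv=1/B+\lambda B. \tag{7.5}$$

**7.4 The Signed Determinant.** Define

$$J(\theta,s)=H^{-1}\det(G/\delta)^{-1/2}E_h\det\{uG/N-W(h)\}.$$

**Lemma 2.** *For $0<s_0<\bar s$, $\ \sup_{0<s\le s_0}\big|\int J(\theta,s)\,d\theta-e^{\nu\gamma(s)}\big|\to0$ in probability.*

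*Proof.* In this proof $O_P$ and $o_P$ refer to all the randomness, including $X$, with $\theta$ fixed.

*Step 1: an identity.* Write $M\wedge M$ for the array of $2\times2$ minors of $M$, and extend $\wedge$ to a symmetric bilinear operation. By Wick's formula, the expected determinant of a constant matrix plus a centered Gaussian matrix $M$ depends on $M$ only through $E[M\wedge M]$. This algebraic fact also holds with complex coefficients. Put $\varsigma^2=\delta(\delta-1)$ and

$$\Delta_1=G-\delta I,\quad \Delta_2=G/N-\delta I,\quad \Delta_3=W(\Psi(\theta))+\delta I,\quad \Delta_4=W(n^{-1/2}\mathbf 1),$$

$$M_0=n^{-1}\sum_i(z_i^2f_i'^2I-2z_if_i'f_i''x_ix_i^\top),\qquad \Delta_5=M_0-\delta I+2\delta\Delta_3.$$

Each $\|\Delta_j\|$ is $o(1)$ by Lemma 1(b).

The $2\times2$ minors of $x_ix_i^\top$ vanish, so $E[W(\epsilon)\wedge W(\epsilon)]=M_0\wedge I$. Subtract the contributions of $\mathbf 1$, of $\Psi(\theta)$, and of the tangent component $\eta\sim N(0,\Pi_1)$. This gives

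$$E[W(h)\wedge W(h)]=-\varsigma^2I\wedge I+\Delta_5\wedge I-\Delta_3\wedge\Delta_3-\Delta_4\wedge\Delta_4-E[W(\eta)\wedge W(\eta)].$$

We may therefore replace $-W(h)$ by

$$\mathrm ig_1\Big(\varsigma I-\frac{\Delta_5}{2\varsigma}\Big)+g_2\frac{\Delta_5}{2\varsigma}+\mathrm ig_3\Delta_3+\mathrm ig_4\Delta_4+\mathrm iW(\eta),$$

where $g=(g_1,\dots,g_4)$ is standard normal and independent of $\eta$. Move the contour of integration for $g_1$ by $\mathrm i\sqrt{mt}$, and put $\zeta=1+\mathrm ig_1\sqrt{t/m}$. Using $\varsigma B=\sqrt t$ and (7.5), we obtain

$$J=\det(G/\delta)^{-1/2}\sqrt{1-t}\;E_{g,\eta}\big[\zeta^me^{-\mathrm ig_1\sqrt{mt}}\det(I+\mathcal E/\zeta)\big], \tag{7.6}$$

$$\mathcal E=\mathcal E_0+\frac B{\sqrt m}\Big\{\mathrm iW(\eta)+\sum_{j=1}^4g_jM_j\Big\},\qquad \mathcal E_0=B\bar u\,\Delta_2+\tfrac12B^2\Delta_5.$$

Each of $M_1,\dots,M_4$ is a constant multiple of $\Delta_3$, $\Delta_4$ or $\Delta_5$. The coefficients $B$ and $B\bar u$ are bounded on $(0,s_0]$, which makes the estimates below uniform in $s$.

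*Step 2: linearization.* Let

$$\Delta[a,b]=n^{-1}\sum_i\{a(z_i)(x_ix_i^\top-I)+(b(z_i)-Eb)I\}.$$

Expanding $1/N$ and $\Pi_0$ expresses each matrix in the table as $\Delta[a,b]$ plus a remainder.

| matrix | $a$ | $b$ |
|---|---|---|
| $\Delta_1$ | $f'^2$ | $f'^2$ |
| $\Delta_2$ | $f'^2$ | $f'^2-\delta f^2/2$ |
| $\Delta_3$ | $ff''$ | $f(f''-zf')+\delta f^2/2$ |
| $\Delta_4$ | $f''$ | $f''-zf'$ |
| $M_0-\delta I$ | $-2zf'f''$ | $z^2f'^2-2zf'f''$ |

In particular $\mathcal E_0$ has $a=a_s$ and $b=b_s+f'^2/(2\delta)$. Every $a$ is bounded, and every $b$ grows at most quadratically.

The remainders are of second order in finitely many centered scalar, vector and matrix averages. By Bernstein's inequality and a net, all these averages have norm at most $C\sqrt{d/n}$, outside an event of probability $Ce^{-d}$. The same then holds for $D^\top\Pi_0w$, which is a combination of centered vector averages. Outside that event, $\|\Delta_j\|_F^2$, $m|\Pi_1w|^2$ and the trace norms of the remainders are all at most $Cd^2/n\le C$.

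The remainders are moreover $o_P(1)$ in trace norm. Each of their terms either has bounded rank, or contains a scalar average of size $O_P(n^{-1/2})$ and so has trace norm $O_P(d^{3/2}/n)$.

Put

$$\Sigma=\sum_{j=1}^5(|\operatorname{tr}\Delta_j|+\|\Delta_j\|_F^2)+m|\Pi_1w|^2.$$

The trace of $\Delta[a,b]$ is a sum of $n$ independent centered terms of subexponential norm at most $Cm/n$. Each of its fixed exponential moments is therefore bounded for large $d$. On the exceptional event we still have $\Sigma=o(d)$, since $X\in\mathcal R_d$. Hence

$$\limsup_d E[e^{k\Sigma};\mathcal R_d]<\infty\quad\text{for every }k. \tag{7.7}$$

*Step 3: domination.* Every complex matrix satisfies $|\det(I+M)|\le\exp(|\operatorname{tr}M|+\|M\|_F^2/2)$. Also $1\le|\zeta|^m\le e^{tg_1^2/2}$. By (7.2), the logarithm of the modulus of the integrand in (7.6) is at most

$$\tfrac12tg_1^2+o(1)|g|^2+C\Big\{\Sigma+|g|\Sigma^{1/2}+\frac{|\operatorname{tr}W(\eta)|}{\sqrt m}+\frac{|\eta|^2}m+\langle w,\eta\rangle^2\Big\}.$$

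Given $X$, the normal variables $m^{-1/2}\operatorname{tr}W(\eta)$ and $\langle w,\eta\rangle$ have variances at most $C(1+\Sigma)$ and $o(1)$. Since $t$ is bounded away from 1, the supremum over $s$ of the integrand has conditional $L^{1+c}$ norm at most $Ce^{C\Sigma}$. Likewise $\det(G/\delta)^{-1/2}\le e^{C\Sigma}$. By (7.7), $\sup_s|J|1_{\mathcal R_d}$ is uniformly integrable.

*Step 4: the limit at one point.* Computing means and variances given the $z_i$ shows that

$$\operatorname{tr}\Delta[a,b]=\frac mn\sum_i(b(z_i)-Eb)+o_P(1),\qquad \|\Delta[a,b]\|_F^2=\nu Ea^2+o_P(1). \tag{7.8}$$

In the first formula the omitted part has variance $O(m/n)$. In the second, the part involving $b$ has Frobenius norm $O_P(\sqrt{m/n})$. For the part involving $a$, the diagonal terms have conditional mean $(m^2+m)n^{-2}\sum_ia(z_i)^2$ and variance $O(m^3/n^3)$. The cross terms have mean zero and variance $O(m^2/n^2)$.

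Given the $z_i$, the vector $D^\top\Pi_0w$ is normal with covariance $n^{-1}\sum_if_i'^2(\Pi_0w)_i^2\,I$. Therefore

$$m|\Pi_1w|^2=\nu E[f'^2\psi^2]/\delta+o_P(1). \tag{7.9}$$

Next we show that

$$\|W_0(\eta)\|+|\operatorname{tr}W_0(\eta)|=o_P(\sqrt m),\qquad \frac{\|W_0(\eta)\|_F^2}m=\frac{\nu E[f'^2f''^2]}\delta+o_P(1). \tag{7.10}$$

Write $\eta=\Pi_0DG^{-1/2}\mathbf g$, with $\mathbf g\sim N(0,I_m)$ independent of $X$. By (7.2), $W_0(\eta)$ is within $o_P(\sqrt m)$ of $W_0(D\mathbf g)/\sqrt\delta$ in Frobenius norm. Taking $\mathbf g$ along the first axis gives

$$W_0(D\mathbf g)=|\mathbf g|\,n^{-1}\sum_if_i'f_i''x_{i1}(x_ix_i^\top-I).$$

The first row and column of this average have Frobenius norm $O_P(\sqrt{m/n})$. For the remaining block, condition on the weights $f_i'f_i''x_{i1}$. The calculation for (7.8) shows that its squared Frobenius norm tends to $\nu E[f'^2f''^2]$. Bernstein's inequality bounds its operator norm by $O_P(\sqrt{d/n}+d\sqrt{\log n}/n)$. This proves the two norm statements.

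For the trace, write $\operatorname{tr}W_0(\eta)=\langle\tilde w,\eta\rangle$ with $\tilde w_i=n^{-1/2}f_i''(|x_i|^2-m)$. We have $E|\tilde w|^2=O(m)$ and $E|D^\top\tilde w|^2=O(m^2/n)$. So $|\Pi_1\tilde w|\le C|D^\top\tilde w|+o(1)|\tilde w|=o_P(\sqrt m)$, which completes (7.10).

Given $X$, $\operatorname{tr}\{\mathcal E_0W_0(\eta)\}$ has variance at most $C\|\mathcal E_0\|_F^2=O_P(1)$. The matrices $m^{-1/2}g_jM_j$ have negligible trace and Frobenius norm, and $m^{-1/2}\langle w,\eta\rangle I$ has negligible Frobenius norm. Since $\|\mathcal E\|=o_P(1)$ and $\|\mathcal E\|_F=O_P(1)$, expanding the logarithm to second order gives

$$\det(I+\mathcal E/\zeta)=\exp\Big\{\operatorname{tr}\mathcal E_0-\frac\nu2Ea_s^2+\mathrm iB\sqrt m\langle w,\eta\rangle+\frac{\nu B^2}{2\delta}E[f'^2f''^2]+o_P(1)\Big\}.$$

Similarly,

$$\det(G/\delta)^{-1/2}=\exp\Big\{-\frac{\operatorname{tr}\Delta_1}{2\delta}+\frac{\nu Ef'^4}{4\delta^2}+o_P(1)\Big\}.$$

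The factor $\zeta^me^{-\mathrm ig_1\sqrt{mt}}$ tends to $e^{tg_1^2/2}$, whose mean is $(1-t)^{-1/2}$. Step 3 allows us to integrate these limits over $(g,\eta)$. Using (7.8) and (7.9), we get $\sup_s|J-J_0|=o_P(1)$, where

$$J_0(\theta,s)=\exp\Big\{\frac mn\sum_i\big(b_s(X_i^\top\theta)-Eb_s\big)+\nu\gamma(s)-\frac\nu2\operatorname{Var}b_s\Big\}.$$

*Step 5: averaging over the sphere.* Since $b_s$ is affine in $s$, $\sup_sJ_0$ is also uniformly integrable. Thus $E[\sup_s|J-J_0|;\mathcal R_d]\to0$. This expectation does not depend on $\theta$, so we may replace $J$ by $J_0$ in the integral.

A second order expansion of the cumulant generating function, with error $O(m^3/n^2)$, gives $EJ_0\to e^{\nu\gamma(s)}$ and

$$E[J_0(\theta,s)J_0(\vartheta,s)]=\exp\big\{2\nu\gamma(s)+\nu\operatorname{Cov}\big(b_s(X_1^\top\theta),b_s(X_1^\top\vartheta)\big)+o(1)\big\}.$$

The covariance is at most $|\theta^\top\vartheta|\operatorname{Var}b_s$ in absolute value, and $\theta^\top\vartheta\to0$ in measure. Hence $\int J_0\,d\theta\to e^{\nu\gamma(s)}$ in $L^2$, for every real $s$. Apart from a fixed polynomial, $\log\int J_0\,d\theta$ is convex in $s$. The convergence in probability is therefore uniform on bounded intervals. ∎

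**7.5 A Change of Measure.** In this subsection and the next, $X\in\mathcal R_d$ and $\theta$ are fixed, and probabilities refer to $h$. Put $h_0=-B\sqrt m\,\Pi w$. Weighting by the determinant acts essentially as a shift by $h_0$.

**Lemma 3.** *We have $E\|W_0(h)\|\le(2\sqrt\lambda+o(1))\sqrt m$. Uniformly over Borel sets $\mathcal B$, and over $s$ in compact subsets of $(0,1)\cap(0,\delta/\lambda]$,*

$$E\big[|\det\{uG/N-W(h)\}|;\,h\in\mathcal B\big]\le He^{o(d)}P(h+h_0\in\mathcal B)^{1/4}.$$

*Proof.* Lemma 1(a) gives $n^{-1}\sum_i(|x_i|^2-m)^2\le Cm$. With the Cauchy–Schwarz inequality and Lemma 1(b), this yields, in operator norm,

$$EW_0(\epsilon)^2=n^{-1}\sum_if_i''^2\{(|x_i|^2-2)x_ix_i^\top+I\}=\lambda mI+o(m).$$

The entries of $W_0(\epsilon)$ have a covariance matrix of bounded norm, by (7.2). So (T2) applies to $W_0(\epsilon)/\sqrt{\lambda m}$. Taking $h=\Pi\epsilon$, the first assertion follows from Jensen's inequality.

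Let $\varrho$ be the semicircle law of variance $\lambda$. Let $\mathcal D$ be the $L^1$ Wasserstein distance between $\varrho$ and the spectral distribution of $W_0(h)/\sqrt m$. By the Hoffman–Wielandt inequality, this spectral distribution is a $(C/m)$-Lipschitz function of $h$. Result (T2), concentration, and the identity $E|\epsilon-h|^2=d+1$ now give $E\mathcal D\to0$. Concentration then gives $Ee^{km\mathcal D}=e^{o(d)}$ for each fixed $k$.

Let $\mathcal L(r)=\int\log|r-x|\,d\varrho(x)$. This function is continuously differentiable. Its second derivative is $1/(2\lambda)$ inside the support of $\varrho$ and negative outside. Since $\lambda B^2\le1$, at $r_B=1/B+\lambda B$ we have $\mathcal L(r_B)=\lambda B^2/2-\log B$ and $\mathcal L'(r_B)=B$.

Write $g_w=\langle w,h\rangle$. By (7.2) and (7.5),

$$m^{-1/2}\{uG/N-W(h+h_0)\}=(r_B-g_w/\sqrt m)I-W_0(h)/\sqrt m+o(1).$$

Bound $\log|x|$ by $\frac12\log(x^2+\varepsilon^2)$. This function is $(1/\varepsilon)$-Lipschitz. Using it raises $\mathcal L$ by at most $C\varepsilon$, because $\varrho$ has a bounded density. The logarithm of the absolute determinant of the last display is thus at most

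$$m\mathcal L(r_B)-B\sqrt m\,g_w+g_w^2/(4\lambda)+m\{C\varepsilon+(\mathcal D+o(1))/\varepsilon\}.$$

The substitution $h\mapsto h+h_0$ introduces the density factor $\exp\{B\sqrt m\,g_w-mB^2v/2+o(d)\}$. The terms linear in $g_w$ cancel, and $(\lambda-v)B^2=t$. The expectation in the lemma is therefore at most

$$He^{C\varepsilon m+o(d)}E\big[e^{g_w^2/(4\lambda)}e^{m\mathcal D/\varepsilon};\,h+h_0\in\mathcal B\big].$$

Apply Hölder's inequality with exponents $2,4,4$. The first factor is bounded, since $\operatorname{Var}g_w\to v<\lambda$. Finally let $\varepsilon\to0$. ∎

**7.6 Competing Maxima.** We bound the conditioned process on each band $\{\vartheta:\theta^\top\vartheta=q\}$ by a one step trial function in (7.1). This idea is taken from Huang and Sellke (2023).

**Lemma 4.** *(a) For $s$ in a compact subset of $(0,s_*)$, $P(T(h+h_0)>u)\le e^{-cd}$.*

*(b) For $s$ in a compact subset of $(s_*,1)\cap(0,\delta/\lambda]$, $P(T(h+h_0)\le u)\le e^{-cd}$.*

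*Proof.* Since $T$ is $C$-Lipschitz, it suffices to show that, with probability tending to one, $T(h+h_0)\le u-c\sqrt m$ in case (a) and $T(h+h_0)\ge u+c\sqrt m$ in case (b).

*Points near $\theta$.* By Lemma 3 and concentration, the largest eigenvalue of $W(h+h_0)$ is at most $(2\sqrt\lambda-Bv+o_P(1))\sqrt m$. For $e\perp\theta$ we have $e^\top W(h+h_0)e=\langle h+h_0,U(\theta,e)\rangle$.

The oscillation of $\langle h+h_0,U\rangle$ over distances up to $r$ is at most $(C\sqrt r+o_P(1))\sqrt m$. For $h$, this follows from Lemma 1(c), Jensen's inequality and concentration. For $h_0$, replace $\Pi w$ by the vector $n^{-1/2}\psi(z_i)$, and use $|\psi(z)|\le C(1+|z|)$, Hölder's inequality and Lemma 1(a).

The vector $h+h_0$ is orthogonal to $\mathbf 1$, to $V(\theta)$, and to the first derivatives of $V$ at $\theta$. By Taylor's formula and (7.3), the ratios defining $T$ with the upper sign and with $\vartheta$ within distance $r$ of $\theta$ are at most

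$$\sqrt m\{(2\sqrt\lambda-Bv)/\delta+C\sqrt r+o_P(1)\}.$$

In case (a), $\lambda B^2<1$, so $2\sqrt\lambda<1/B+\lambda B$. By (7.5), the bound is below $u-c\sqrt m$ for a small fixed $r$. The ratios with the lower sign are at most $Cr^2\sqrt m$ with probability tending to one. When $\iota=1$, this argument also covers a neighborhood of $-\theta$.

*Other points.* Put $Z(\vartheta)=m^{-1/2}\langle u\Psi(\theta)+h_0+h,\Psi(\vartheta)\rangle$. For (a), it remains to show that $|Z|\le\bar u-c$ off these neighborhoods. By (7.2), the mean of $Z$ on the band at $q$ is

$$A\kappa(q)+Bq\kappa'(q)+o(1).$$

Write points of the band as $q\theta+\sqrt{1-q^2}\,e$. Up to an additive constant and an $o(1)$ error, the covariance of $\sqrt mZ$ there is $\kappa_q(e_1^\top e_2)$, where

$$\kappa_q(x)=\kappa(q^2+(1-q^2)x)-\kappa(q^2)-(1-q^2)\kappa'(q)^2x/\delta.$$

Its coefficients are nonnegative, because $\kappa'(q)^2\le\delta\kappa'(q^2)$. Apply the Sudakov–Fernique inequality on a net, Dudley's bound between net points, and concentration. These show that the maxima of $Z-EZ$ and of $EZ-Z$ over the band both tend to $Q(\kappa_q)$.

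Let $p=|q|<1$, $\ell(\tau)=B+A(1-\tau)$ and $\tau(x)=p^2+(1-p^2)x$. In (7.1) choose

$$\alpha_p(x)=\ell(\max\{p,\tau(x)\})/(1-p^2).$$

Integration by parts gives

$$2Q(\kappa_q)\le\delta B+A(1-\kappa(p))-\frac{\kappa'(q)^2\ell(p)}\delta+\frac{p(1-p)}{\ell(p)}+\int_p^1\frac{d\tau}{\ell(\tau)}.$$

Completing the square, and using $\ell(\tau)=(1-\tau+s\tau)/(\delta B)$, we find

$$A\kappa(p)+Bp|\kappa'(q)|+Q(\kappa_q)\le\bar u-\frac A2F_s(p)-\frac{\ell(p)}{2\delta}\Big(|\kappa'(q)|-\frac{\delta sp}{1-p+sp}\Big)^2. \tag{7.11}$$

The left side bounds the limiting maximum of $|Z|$ on the band. In case (a), $F_s(p)\ge c$ when $p$ is bounded away from 1. When $\iota=2$, the value $Z(-\theta)$ tends to $\sum_j(-1)^j\pi_j(A+Bj)$. This is smaller than $\bar u$ in absolute value, because both parities occur. Dudley's bound extends these estimates from $-\theta$ to a neighborhood of it, and from a fine finite grid of bands to all remaining points. This proves (a).

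*Proof of (b).* Here $s_*<\min(1,\delta/\lambda)$. For $s$ near $s_*$ we have $F_s''(1)>0$, so $F_s\ge0$ on a fixed neighborhood of 1. By the definition of $s_*$ and compactness, there is $p<1$ with $F_{s_*}(p)=0$, while $F_{s_*}\ge0$ everywhere. Then $F_{s_*}'(p)=0$. This holds even if $p=0$, since $F_{s_*}'(0)=-\kappa'(0)\le0$.

We claim that $\alpha_p$ minimizes (7.1) when $s=s_*$ and $q=p$. Let $\Omega(x)=\kappa_p'(x)-\int_0^x\alpha_p^{-2}$. Where $\tau(x)\ge p$, direct calculation gives $\Omega=-(1-p^2)F_{s_*}'(\tau)$, and hence $\int_x^1\Omega=F_{s_*}(\tau)\ge0$. If $p>0$, then $\Omega$ is convex on the remaining interval. It vanishes at the right endpoint, with slope $-(1-p^2)^2F_{s_*}''(p)\le0$, so it is nonnegative there. Thus $\Omega(1)=0$, and $\int_x^1\Omega\ge0$ for all $x$.

Use $1/\alpha\ge2/\alpha_p-\alpha/\alpha_p^2$ and integrate by parts. The functional at any admissible $\alpha$ is at least

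$$\int_0^1\frac1{\alpha_p}+\frac12\int_0^1\Omega\cdot(-\alpha'),$$

with equality at $\alpha_p$. The last integral is nonnegative, because $-\alpha'$ is nonnegative and nondecreasing. At $\alpha_p$ it equals $AF_{s_*}(p)=0$. This proves the claim, so both sides of (7.11) equal $\bar u$ at $s=s_*$, $q=p$.

For general $s$, the maximum of $Z-\bar u$ on this band tends to

$$Q(\kappa_p)-A(1-\kappa(p))-B(\delta-p\kappa'(p)).$$

We have shown that this vanishes at $s_*$. Since $A=1/(\delta B)-B$, its derivative with respect to $B$ is

$$\frac{1-\kappa(p)}s-\int_p^1\tau\kappa''(\tau)\,d\tau\ \ge\ (1-\kappa(p))\Big(\frac1s-\frac\lambda\delta\Big).$$

The inequality holds because $\tau\kappa''(\tau)/\kappa'(\tau)$ is nondecreasing for a series with nonnegative coefficients. The limit is therefore positive in case (b). Some $\vartheta$ in the band then has $Z(\vartheta)\ge\bar u+c$, which gives $T(h+h_0)\ge u+c\sqrt m/2$. ∎

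**7.7 Proof of Theorem 1.** We first show that removing the restriction $T(h)\le u$ changes the expectation in (7.4) by at most $He^{-cd}$. For $s$ in any fixed interval $[s_1,s_0]$, this follows from Lemmas 3 and 4(a).

Lemma 4(a) at one value of $s$, together with the Lipschitz property, shows that $T(h)$ has median at most $C\sqrt m$. For $s<s_1$ with $s_1$ small, therefore, $P(T(h)>u)\le e^{-cu^2}$. The determinant is at most $(Cu+\|W(h)\|)^m$ in absolute value. By Lemma 3 and concentration, its $L^2$ norm is at most $(C'u)^m$. Since $H\ge(u/2)^m$, the Cauchy–Schwarz inequality bounds the change by $H(2C')^me^{-cu^2/2}$. This suffices once $s_1$ is small enough.

As $\det(G/\delta)=e^{o(d)}$, Lemma 2 now gives, uniformly for $s\le s_0$,

$$p_X(u)=\iota|\Theta|(2\pi\delta)^{-m/2}\varphi(u)He^{\nu\gamma(s)}(1+o_P(1)). \tag{7.12}$$

Differentiating (7.5) shows that the logarithmic derivative of $\varphi(u)B^{-m}e^{mt/2}$ with respect to $u$ is $-A\sqrt m$. On the range considered, $A$ increases with $u$ and is bounded away from zero. Both $A$ and $s$ are Lipschitz functions of $\bar u$ there. Substitute $u+r/(A\sqrt m)$ for the variable of integration and use dominated convergence in $r$. Uniformly in $s$,

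$$\int_u^\infty p_X=\frac{p_X(u)}{A\sqrt m}(1+o_P(1)).$$

Since $\delta B\bar u=1+t$ and $\bar u/A=(1+t)/(1-s)$, this equals $\hat P(s)(1+o_P(1))$. ∎

**7.8 Proof of Theorem 2.** By Stirling's formula,

$$m^{-1}\log\hat P(s)\to\tfrac12(1+t-\bar u^2-\log s). \tag{7.13}$$

This rate has derivative $-A<0$ with respect to $\bar u$.

*Part (i), with $s\le\delta/\lambda$.* Choose $s_1\in(s_*,s)$. On $[s_1,s]$, Lemmas 3 and 4(b) make $p_X$ exponentially smaller than the expression in (7.12). On $[s_*/2,s_1]$, Lemma 3 bounds $p_X$ by $e^{o(d)}$ times that expression. Theorem 1 handles the higher levels. The tail probability is thus at most $e^{-cd}\hat P(s)+e^{o(d)}\hat P(s_1)$, and (7.13) gives the result.

*Part (i), with $s>\delta/\lambda$.* Here $\lambda B^2>1$. We use a one step version of the bound of Guerra (2003), which in this case follows from Slepian's inequality.

For $p<1$ put $k=\kappa'(p)$, $l=pk-\kappa(p)$ and $b=B(\delta-k)$. The function $\kappa$ is convex on $[0,1]$, and on $[-1,0]$ it lies strictly above its tangent at 1. So for $p$ near 1, $\kappa(q)\ge kq-l$ on all of $[-1,1]$. By (7.2) and (7.3), there are $\delta_d\to\delta$ and $l_d\to l$ such that

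$$K(\theta,\vartheta)\ge1-\delta_d(1-\theta^\top\vartheta),\qquad K(\theta,\vartheta)\ge k\,\theta^\top\vartheta-l_d.$$

Take independent standard normal scalars $g_j$ and $d$-vectors $\mathbf g_j$. Consider two processes indexed by $\theta\in\Theta$ and $j\ge1$:

$$\langle\epsilon,\Psi(\theta)\rangle+\sqrt{l_d}\,g_0+\sqrt{\delta_d-1-l_d}\,g_j,\qquad \theta^\top(\sqrt k\,\mathbf g_0+\sqrt{\delta_d-k}\,\mathbf g_j).$$

They have equal variances, and the first has the larger covariances.

Let $r_j$ be the points of an independent Poisson process with intensity $e^{-r}dr$. For independent, identically distributed marks $R_j$, the variable $\max_j(r_j+R_j)$ has the law of $\max_jr_j+\log Ee^{R_1}$.

Fix $A_1$ slightly larger than $A$. Multiply both processes by $A_1\sqrt m$, add $r_j$, and compare their maxima by Slepian's inequality. Take exponential moments of order $A/A_1<1$, and cancel the finite factor due to $\max_jr_j$. With $Z_{\max}=\max_\theta\langle\epsilon,\Psi(\theta)\rangle$, this gives

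$$e^{mA\{Al_d+A_1(\delta_d-1-l_d)\}/2}\,Ee^{A\sqrt mZ_{\max}}\le E\Big(E_{\mathbf g_1}e^{A_1\sqrt m\,|\sqrt k\,\mathbf g_0+\sqrt{\delta_d-k}\,\mathbf g_1|}\Big)^{A/A_1}.$$

Use $\sqrt m|x|\le m/(2B)+B|x|^2/2$ and evaluate the two Gaussian integrals. Markov's inequality, applied to both signs of the process, yields

$$\limsup m^{-1}\log P(S>y(s)\mid X)\le A\,\Xi(A_1)/2-A\bar u,$$

$$\Xi(A_1)=\frac1B-Al-A_1(\delta-1-l)+\Big(\frac1A-\frac1{A_1}\Big)\log(1-A_1b)-\frac1A\log(1-A_1b-ABk).$$

Since $1-AB\delta=s$, the integrals converge for $A_1$ near $A$, and $A\,\Xi(A)/2-A\bar u$ equals the rate (7.13). It remains to show that $\Xi'(A)<0$. From $\log(1-x)\le-x-x^2/2$,

$$\Xi'(A)=-(\delta-1-l)+\frac{\log(1-Ab)}{A^2}+\frac b{As}\le\int_p^1(1-\tau)\kappa''(\tau)\,d\tau-\frac{B^2}2\Big(\int_p^1\kappa''\Big)^2.$$

As $p\to1$, the right side is $\frac12\lambda(1-p)^2(1-\lambda B^2+o(1))$. It is negative for $p$ close enough to 1, which proves (i).

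*Part (ii).* As $s\uparrow1$, $\bar u^2\to\delta$, and the rate (7.13) increases to zero. Theorem 1 therefore gives $S\le(\delta+o_P(1))d$. Suppose that the conditional median of $S^{1/2}$ were below $(\sqrt\delta-c)\sqrt m$ with nonvanishing probability. On that event, Gaussian concentration would bound the tail at every $s<1$ by $e^{-c^2m/2}$. This contradicts Theorem 1 for $s$ near 1. Concentration about the median completes the proof. ∎

## References.

Adamczak, R., Litvak, A. E., Pajor, A. and Tomczak-Jaegermann, N. (2011). Sharp bounds on the rate of convergence of the empirical covariance matrix. *C. R. Math.* **349**. arXiv:1012.0294.

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry.* Springer.

Aldous, D. (1989). *Probability Approximations via the Poisson Clumping Heuristic.* Springer.

Auffinger, A. and Ben Arous, G. (2013). Complexity of random smooth functions on the high-dimensional sphere. *Ann. Probab.* **41**.

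Azaïs, J.-M., Dalmao, F. and De Castro, Y. (2026). Non-asymptotic tail bounds for the Kostlan–Shub–Smale field: tensor PCA and spherical $k$-spin complexity. arXiv:2606.17665. See also arXiv:2611.09459.

Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.* **234**. arXiv:2108.06312.

Belius, D., Černý, J., Nakajima, S. and Schmidt, M. A. (2022). Triviality of the geometry of mixed $p$-spin spherical Hamiltonians with external field. *J. Stat. Phys.* **186**.

Chen, W.-K. and Sen, A. (2017). Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.* **350**.

Guerra, F. (2003). Broken replica symmetry bounds in the mean field spin glass model. *Comm. Math. Phys.* **233**.

Hotelling, H. (1939). Tubes and spheres in $n$-spaces, and a class of statistical problems. *Amer. J. Math.* **61**.

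Huang, B. and Sellke, M. (2023). A constructive proof of the spherical Parisi formula. arXiv:2311.15495.

Jagannath, A. and Tobasco, I. (2017). Low temperature asymptotics of spherical mean field spin glasses. *Comm. Math. Phys.* **352**.

Lacroix-A-Chez-Toine, B., Fyodorov, Y. V. and Le Doussal, P. (2023). Replica-symmetry breaking transitions in the large deviations of the ground-state of a spherical spin-glass. arXiv:2306.11927.

Montanari, A. and Zhou, K. (2026). Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model. arXiv:2606.28573.

Owen, A. B. (1993). Redundant units in high dimensions. Technical Report 432, Department of Statistics, Stanford University.

Subag, E. and Zeitouni, O. (2017). The extremal process of critical points of the pure $p$-spin spherical spin glass model. *Probab. Theory Related Fields* **168**.

Sun, J. (1993). Tail probabilities of the maxima of Gaussian random fields. *Ann. Probab.* **21**.

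Taylor, J., Takemura, A. and Adler, R. J. (2005). Validity of the expected Euler characteristic heuristic. *Ann. Probab.* **33**.

Weyl, H. (1939). On the volume of tubes. *Amer. J. Math.* **61**.
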